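# The Output Scale Needed by the Gauss–Newton Method for Underparameterized Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the output scale $\alpha$ must be for the undamped Gauss–Newton flow to converge near initialization in an underparameterized network. The guarantee of Cayci (2024) assumes an interior optimum, and for a $\tanh$ network of width $m$ in dimension $d$ it requires $\alpha\gtrsim md$. We remove the interior assumption for all smooth models. For randomly initialized shallow networks on incoherent inputs, we then lower the required scale by a factor of at least $m$, up to logarithms. For $n$ random spherical inputs with $md\log n\lesssim n\le d^{O(1)}$, we also prove the Gram condition that was previously assumed, and show that $\alpha=\widetilde O(\sqrt d)$ suffices regardless of the width. For the quadratic loss we find the threshold for every label vector, up to logarithmic factors: $\alpha\sqrt m$ must exceed the RKHS norm of a kernel ridge regression fit to the labels. The proof compares the flow with $m$ auxiliary flows, each with one neuron frozen.

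## 1 Introduction

When a network has fewer parameters than samples, its predictions form a curved submanifold of the output space, and the Gauss–Newton (GN) flow is the Riemannian gradient flow of the loss on that manifold. Cayci (2024) used this fact to prove convergence at a rate that does not depend on the conditioning of the Gram matrix. The price is a large output scale $\alpha$, which flattens the manifold. The required scale grows with the width, so the guarantee excludes the standard choice $\alpha=1$ and deteriorates as the network becomes more expressive. We show that this growth is unnecessary, and we identify the quantity that governs the scale.

### 1.1 Main Contributions

- **Convergence without an interior optimum.** For every smooth model, Theorem 1 proves convergence under the Gram condition alone. Compared with Cayci's theorem, it needs a smaller scale, gives a faster rate, and certifies optimality over a ball at least as large.

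- **Scales that do not grow with the width.** Our main result, Theorem 2, concerns randomly initialized shallow networks.
  - *General losses.* The sufficient scale drops by a factor of at least $m$, up to logarithms, for every value of the smallest Gram eigenvalue.
  - *Quadratic loss.* The sufficient scale is $N(y)/\sqrt m$, up to logarithmic and conditioning factors. Here $N(y)$ is the norm of a kernel ridge regression fit to the labels. Theorem 3 gives the matching lower bound.
  - *Spherical inputs.* Corollary 1 verifies the assumptions on the data and the Gram matrix. It covers $\alpha=1$ for smooth targets with noisy labels.

The table compares the results for $\tanh$, spherical inputs as in Corollary 1, and the quadratic loss with $\|y\|\asymp\sqrt n$.

| Result | Scale $\alpha$ | Interior optimum | Decay of the gap |
|---|---|---|---|
| Cayci (2024) | $md$ | assumed | $\exp(-t)$ |
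| Theorem 1 | $d\sqrt m$ | proved | $\exp(-1.5t)$ |
| Theorem 2(a) | $\widetilde O(\sqrt d)$ | proved | $\exp(-1.99t)$ |
| Theorems 2(b) and 3 | $\widetilde\Theta(N(y)/\sqrt m)$ | proved | $\exp(-1.99t)$ |

### 1.2 Related Works

**Analysis of the Gauss–Newton method.** The closest work is Cayci (2024), whose setting and Riemannian viewpoint we adopt. Zheng, Wang and Yang (2026) extend that analysis to Hilbert spaces and minimizing movement schemes, under a condition of the same form as $\alpha\ge\alpha_0$ in (2) below. Conditions that bound curvature times residual are classical in nonlinear least squares (Chavent, 2009), and Theorem 1 is an elementary result of this type. For a network, the Lipschitz form of such a condition forces $\alpha\gtrsim\sqrt m$ (Remark 1). Overparameterized networks, where the residual vanishes in the limit, are treated by Zhang et al. (2019) and Cai et al. (2019).

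**Optimization in the lazy training regime.** Chizat et al. (2019, Theorem 2.5) prove convergence of the underparameterized gradient flow for an unspecified large $\alpha$. Label-dependent kernel norms appear in the overparameterized analysis of Arora et al. (2019). Tangent features on the sphere were studied through spherical harmonics by Ghorbani et al. (2021) and Montanari and Zhong (2022), and our proof of Corollary 1 uses the same expansion.

**Probabilistic tools.** Leave-one-out trajectories were used in nonconvex estimation by Ma et al. (2020), among others; here we leave out neurons. The comparison of random features with their kernel above a ridge level follows Bach (2017). Our moment bound is a variant of Taqqu (1977, Lemma 4.5); see also Bardet and Surgailis (2013). We prove the versions we need.

### 1.3 Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|e\|_K^2=e^\top Ke$. The pseudoinverse of $J$ is $J^+$, and $\circ$ is the entrywise product. For $v=(v^1,\dots,v^m)\in(\mathbb R^d)^m$ we write $\|v\|_\infty=\max_i\|v^i\|$. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log n$.

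## 2 Problem Setting and the Gauss–Newton Dynamics

### 2.1 Supervised Learning Setting

Let $f:\mathbb R^p\to\mathbb R^n$ be smooth, with $p<n$ and $f(w_0)=0$. Write $J(w)=\mathrm Df(w)$ and $J_0=J(w_0)$. We minimize $\mathcal R(w)=g(\alpha f(w))$, where $\nu I\preceq\nabla^2g\preceq\mu I$. Let $f^\star$ be the minimizer of $g$, and set
$$\kappa=\mu/\nu,\qquad G_0=g(0)-g(f^\star),\qquad R_0=\sqrt{2\mu G_0}.$$
We assume $G_0>0$. By smoothness, $\|\nabla g(z)\|\le R_0$ whenever $g(z)\le g(0)$. For the quadratic loss $g(z)=\frac12\|z-y\|^2$ we have $\mu=\nu=1$ and $R_0=\|y\|$.

**Assumption 1.** $J_0^\top J_0\succeq4\lambda_0^2I$, where $\lambda_0>0$.

### 2.2 Gauss–Newton Gradient Flow

Let $r(w)=-\nabla g(\alpha f(w))$. Where $J(w)$ has full column rank, there is a unique decomposition
$$r(w)=\alpha J(w)v(w)+q(w),\qquad J(w)^\top q(w)=0.$$
We call $q(w)$ the *normal residual*. The GN flow starts at $w_0$ and follows
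$$\dot w_t=v(w_t)=\alpha^{-1}J(w_t)^+r(w_t).\tag{1}$$
The prediction $z_t=\alpha f(w_t)$ satisfies $\dot z_t=r(w_t)-q(w_t)$ and $\frac{d}{dt}g(z_t)=-\|\dot z_t\|^2$.

We recall the theorem that we improve. Let $g\ge0$, let $L$ and $\mathrm{Lip}_f$ be Lipschitz constants of $J$ and $f$, and put
$$r_0=\min\Big\{\frac{\lambda_0}L,\frac{\lambda_0^2}{4\kappa L\,\mathrm{Lip}_f}\Big\},\quad 
\alpha_0=\frac{4\kappa L}{\lambda_0^2}\max\Big\{\|f^\star\|,\sqrt{\tfrac{2g(0)}\nu}\Big\},\quad
\alpha=\max\Big\{\alpha_0,\frac{3\mu\sqrt{g(0)}}{\lambda_0\nu^{3/2}r_0}\Big\}.\tag{2}$$
Suppose that Assumption 1 holds and that $\mathcal R$ has a critical point in the open ball of radius $r_0$ about $w_0$. Cayci's theorem then states that the optimality gap over this ball is at most $g(0)\exp(-\nu t)$.

## 3 Gauss–Newton Dynamics for Smooth Models

We work with chords rather than geodesics, so curvature has to be controlled only in the direction of the normal residual. Let $\mathcal B\ni w_0$ be a compact convex set with nonempty interior, and suppose that
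$$\|f(w)-f(w')\|\ge\lambda\|w-w'\|\qquad(w,w'\in\mathcal B).\tag{3}$$
Then all singular values of $J$ are at least $\lambda$ on $\mathcal B$. Define
$$h(e)=\sup_{w\in\mathcal B}\|\nabla_w^2\langle e,f(w)\rangle\|,\qquad V_t=\mathcal R(w_t)-\min_{\mathcal B}\mathcal R.$$
For $w,w'\in\mathcal B$, let $z=\alpha f(w)$, $z'=\alpha f(w')$ and $D=\|z-z'\|$. Taylor's formula and (3) give
$$|\langle e,z'-z\rangle|\le\frac{\|J(w)^\top e\|}{\lambda}D+\frac{h(e)}{2\alpha\lambda^2}D^2.\tag{4}$$

**Lemma 1.** Let $\theta\le1/2$. Suppose that $w_t\in\mathcal B$ and $h(q(w_t))\le\theta\nu\alpha\lambda^2$ on $[0,T]$. Then, for $t'\le t\le T$,
$$V_t\le V_0\exp(-2(1-\theta)\nu t),\qquad\|z_t-z_{t'}\|\le2\sqrt{(V_{t'}-V_t)/\nu}.$$
If the hypothesis holds for all $T$, then $w_t$ converges to a critical point of $\mathcal R$, which is its unique minimizer on $\mathcal B$.

*Proof.* Strong convexity and (4) with $e=q(w_t)$ give, for every $z'\in\alpha f(\mathcal B)$,
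$$g(z_t)-g(z')\le\|\dot z_t\|\|z_t-z'\|-\frac{(1-\theta)\nu}2\|z_t-z'\|^2\le\frac{\|\dot z_t\|^2}{2(1-\theta)\nu}.\tag{5}$$
Hence $-\dot V_t=\|\dot z_t\|^2\ge2(1-\theta)\nu V_t$, which proves the rate. It also gives $\|\dot z_t\|\le-2\nu^{-1/2}\frac d{dt}\sqrt{V_t}$ while $V_t>0$, and the flow is stationary once $V_t=0$. Integration proves the second bound.

If the hypothesis holds for all $T$, this bound and (3) show that $w_t$ converges. Its limit is a zero of $v$ by continuity. Passing to the limit in the first inequality of (5) shows that it is the unique minimizer. ∎

**Theorem 1 (Convergence without an interior optimum).** Let Assumption 1 hold, and let $J$ be $L$-Lipschitz on $\mathcal B=\{w:\|w-w_0\|\le\lambda_0/L\}$. If
$$\alpha\ge\alpha_1:=\frac{4LR_0}{\nu\lambda_0^2},$$
then $w_t$ converges to the unique minimizer of $\mathcal R$ on $\mathcal B$. This minimizer is interior, and
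$$V_t\le V_0\exp\big(-2\nu(1-\tfrac{\alpha_1}{4\alpha})t\big).$$

*Proof.* On $\mathcal B$ we have $\|J-J_0\|\le\lambda_0$, so (3) holds with $\lambda=\lambda_0$. While the flow is in $\mathcal B$,
$$\|z_t\|\le\|z_t-f^\star\|+\|f^\star\|\le2R_0/\nu.$$
Therefore $\|w_t-w_0\|\le2R_0/(\nu\alpha\lambda_0)\le\lambda_0/(2L)$, and the flow never exits. Since $h(q(w_t))\le LR_0$, Lemma 1 applies with $\theta=\alpha_1/(4\alpha)$. ∎

For $g\ge0$ we have $\alpha_1\le\alpha_0/\sqrt\kappa$, and the second requirement in (2) is no longer needed.

**Remark 1 (The limit of Lipschitz arguments).** Consider the shallow network (6) below. Taking traces gives $\lambda_0^2\lesssim n/(md)$. Averaging second derivatives over the coordinates of one neuron gives $L\ge\|\sigma''(Xw_0^1)\|/(d\sqrt m)$, which is of order $\sqrt{n/m}/d$ for spherical inputs. For the quadratic loss with $\|y\|\asymp\sqrt n$, it follows that $\alpha_1\gtrsim\sqrt m$, even with the best Lipschitz constant.

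## 4 Gauss–Newton Dynamics for Randomly Initialized Networks

Let $X\in\mathbb R^{n\times d}$ have rows $x_j^\top$. Let $m\ge2$ and $p=md<n$, fix signs $c_i\in\{\pm1\}$, and consider
$$f_j(w)=\frac1{\sqrt m}\sum_{i=1}^mc_i\big[\sigma(\langle w^i,x_j\rangle)-\sigma(\langle w_0^i,x_j\rangle)\big],\qquad w_0^i\overset{\rm iid}\sim\mathcal N(0,I_d).\tag{6}$$
The data, the loss, $\alpha$ and $\lambda_0$ are fixed before $w_0$ is drawn. For $\delta\in(0,1)$, put
$$\Lambda=10+4\lceil\log(\kappa n/\delta)\rceil.$$

**Assumption 2.** The activation $\sigma$ is not a polynomial, and for some $A\ge1$ it satisfies $\sup|\sigma^{(k)}|\le A^kk!$ for all $k\ge1$. The inputs are unit vectors, and for some integer $\ell\ge1$,
$$|\langle x_j,x_{j'}\rangle|\le\Lambda^{-2}n^{-1/\ell}\qquad(j\ne j').$$

The activation condition holds for $\tanh$, the sigmoid and softplus by Cauchy's estimates. Assumption 2 is in force through Theorem 3. Constants $C,C_1,C_2,C_3$ depend only on $\sigma$, $A$ and $\ell$.

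Define the infinite-width kernel, a ridge level and a conditioning parameter by
$$K=\mathbb EJ_0J_0^\top,\qquad s=A\|X\|\sqrt{\Lambda/m},\qquad\chi=\frac{\|X\|}{\sqrt m\,\lambda_0}.$$
The parameter $\chi$ compares $\lambda_0$ with the size of a single neuron's block of $J_0$. It is bounded for spherical inputs. For labels $y$, let
$$u=(K+s^2I)^{-1}y,\qquad N(y)=\|u\|_K.\tag{7}$$
Thus $N(y)$ is the RKHS norm of the kernel ridge regression estimator with ridge $s^2$.

From now on $\mathcal B$ is the product of balls
$$\mathcal B=\mathcal B_\rho=\{w:\|w-w_0\|_\infty\le\rho\}.$$
It contains points at Euclidean distance $\rho\sqrt m$ from $w_0$.

The argument rests on one observation. A vector orthogonal to the tangent features of $m-1$ random neurons is nearly orthogonal to the derivatives of a fresh neuron. So the manifold is almost flat in the direction of the normal residual, provided that this residual depends only weakly on each neuron.

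### 4.1 Geometry near Initialization

For $e\in\mathbb R^n$ and $\xi\in\mathbb R^d$, let $\psi_e(\xi)=\sum_je_j\sigma(\langle\xi,x_j\rangle)$. The $i$-th block of $J(w)^\top e$ is $c_im^{-1/2}\nabla\psi_e(w^i)$. Put $a=1/(5A\Lambda)$ and $b=160A\Lambda$, and define a seminorm in $e$ by
$$S_e(\xi)^2=\sum_{k\ge1}\frac{a^{2k-2}}{k!^2}\|\nabla^k\psi_e(\xi)\|_F^2.$$

**Lemma 2 (A fresh neuron).** The following hold for every $e\in\mathbb R^n$.

(a) For every $\xi$, we have $\|\nabla\psi_e(\xi)\|^2\le S_e(\xi)^2\le2A^2\|X\|^2\|e\|^2$. Moreover, $\|\nabla^2\psi_e(\xi')\|\le\frac b2S_e(\xi)$ whenever $\|\xi'-\xi\|\le1/b$.

(b) For $\xi\sim\mathcal N(0,I_d)$, we have $\mathbb ES_e(\xi)^2\le2\|e\|_K^2+2A^2\|X\|^2\|e\|^2/n$.

(c) There is $C_1\ge32A$ such that $\|e\|\le C_1\|e\|_K$ and, for every even $k$ with $2\le k\le\Lambda$,
$$(\mathbb ES_e(\xi)^k)^{1/k}\le\tfrac13C_1k^{(\ell+1)/2}\|e\|_K.$$

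The proof is in Appendix A. With $\Gamma=C_1\Lambda^{(\ell+1)/2}$, Markov's inequality gives
$$\mathbb P\big(S_e(\xi)>\Gamma\|e\|_K\big)\le\exp(-\Lambda).\tag{8}$$

We use the dual norms
$$\|e\|_\pm^2=e^\top(I+K/s^2)^{\pm1}e,$$
which satisfy $\|e\|_-\le\|e\|\le\|e\|_+$ and $\|e\|_K\le s\|e\|_+$.

**Lemma 3.** With probability at least $1-2n\exp(-\Lambda)$, all $e\in\mathbb R^n$ satisfy
$$\|e\|_+\le2\|e\|+\frac2s\|J_0^\top e\|,\qquad\frac1m\sum_iS_e(w_0^i)^2\le4s^2\|e\|_+^2.\tag{9}$$

This is also proved in Appendix A. Until the end of Section 4.2, we work under Assumption 1 and (9), with
$$\lambda=\lambda_0/4,\qquad0<\rho\le\lambda/(bs).$$
Each block of $J$ has norm at most $A\|X\|/\sqrt m\le s/2$. In particular $s\ge2\lambda_0=8\lambda$, and so $b\rho\le1/8$.

Let $H_i(e)=\sup_{\|\xi-w_0^i\|\le\rho}\|\nabla^2\psi_e(\xi)\|$. The Hessian of $\langle e,f\rangle$ is block diagonal, and $\|\nabla^2\psi_e\|\le2A^2\|X\|\|e\|$. Together with Lemma 2(a), this gives
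$$H_i(e)\le\tfrac b2S_e(w_0^i),\qquad h(e)=m^{-1/2}\max_iH_i(e)\le As\|e\|.\tag{10}$$

For $\mathcal I\subset[m]$, let $J_{\mathcal I}$ consist of the blocks of $J$ indexed by $\mathcal I$. Let $P_{\mathcal I}$ be the orthogonal projection onto its range, and let $Q_{\mathcal I}=I-P_{\mathcal I}$.

**Lemma 4.** Inequality (3) holds on $\mathcal B_\rho$, and for $w,w'\in\mathcal B_\rho$,
$$\|(J(w)-J(w'))v\|_-\le bs\min\{\|w-w'\|_\infty\|v\|,\ \|w-w'\|\|v\|_\infty\}.\tag{11}$$
If $|\mathcal I|\ge m-1$, then at every point of $\mathcal B_\rho$,
$$\|e\|_+\le4\|e\|+\frac4s\|J_{\mathcal I}^\top e\|,\qquad\|Q_{\mathcal I}e\|\le4\|e\|_-,\qquad\|J_{\mathcal I}^+e\|\le\frac5\lambda\|e\|_-.\tag{12}$$

*Proof.* By (9), (10) and Cauchy–Schwarz,
$$|\langle e,(J(w)-J(w'))v\rangle|\le\frac1{\sqrt m}\sum_iH_i(e)\|w^i-w'^i\|\|v^i\|\le bs\|e\|_+\Big(\sum_i\|w^i-w'^i\|^2\|v^i\|^2\Big)^{1/2}.$$
Duality gives (11).

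For $e=(J_0^+)^\top v$ we have $\langle e,J_0v\rangle=\|v\|^2$, and (9) gives $\|e\|_+\le2\|v\|/\lambda_0$. Hence $\|J_0v\|_-\ge2\lambda\|v\|$. By (11), $\|(J-J_0)v\|_-\le\lambda\|v\|$ on $\mathcal B_\rho$. Integrating along a segment proves (3).

The dual form of (11), together with the bound on the omitted block, gives
$$\|J_0^\top e\|\le\|J_{\mathcal I}^\top e\|+\tfrac s2\|e\|+\tfrac s8\|e\|_+.$$
Substituting this into (9) proves the first inequality of (12). That inequality yields $\|Q_{\mathcal I}e\|_+\le4\|e\|$ and $\|(J_{\mathcal I}^+)^\top v\|_+\le4(1/\lambda+1/s)\|v\|\le5\|v\|/\lambda$. The other two inequalities follow by duality. ∎

### 4.2 Leaving One Neuron Out

For $|\mathcal I|\ge m-1$, decompose
$$r(w)=\alpha J(w)v_{\mathcal I}(w)+q_{\mathcal I}(w),$$
where $v_{\mathcal I}$ is supported on $\mathcal I$ and $J_{\mathcal I}^\top q_{\mathcal I}=0$. Call $w$ *$\mathcal I$-regular* if
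$$\|w-w_0\|_\infty\le\rho,\qquad\|v_{\mathcal I}(w)\|_\infty\le\mu\rho,\qquad h(q_{\mathcal I}(w))\le\nu\alpha\lambda^2/4.\tag{13}$$

**Lemma 5 (Stability).** Let $\mathcal I'\subset\mathcal I$ both have at least $m-1$ elements, and let $w,w'\in\mathcal B_\rho$. Suppose that $w$ is $\mathcal I$-regular or that $w=w'$. Write $(v,q)$ for the $\mathcal I$-decomposition at $w$, and $(v',q')$ for the $\mathcal I'$-decomposition at $w'$. With $D=\alpha\|f(w)-f(w')\|$,
$$\max\{\|q-q'\|,\ \alpha\lambda\|v-v'\|\}\le11\mu D+\|J_{\mathcal I}(w')^\top q'\|/\lambda.$$

*Proof.* Primes denote evaluation at $w'$. Subtracting the two decompositions gives
$$\alpha J'(v-v')+(q-q')=\omega,\qquad\omega:=r-r'-\alpha(J-J')v.$$
By (3), (11) and (13),
$$\|\omega\|_-\le\mu D+\alpha bs\mu\rho\|w-w'\|\le2\mu D.$$
Since $J_{\mathcal I}^\top q=0$, we have $\|J_{\mathcal I}'^\top q\|\le h(q)\|w-w'\|\le\nu\lambda D/4$. Therefore
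$$\|P'_{\mathcal I}(q-q')\|\le\nu D/4+\|J_{\mathcal I}'^\top q'\|/\lambda.$$
Now $Q'_{\mathcal I}(q-q')=Q'_{\mathcal I}\omega$ has norm at most $8\mu D$ by (12), which bounds $\|q-q'\|$. Likewise,
$$\alpha(v-v')=(J'_{\mathcal I})^+\omega-(J'_{\mathcal I})^+P'_{\mathcal I}(q-q'),$$
and the first term has norm at most $10\mu D/\lambda$. ∎

Let $w_t^{(i)}$ solve $\dot w=v_{[m]\setminus\{i\}}(w)$ from $w_0$, on the maximal interval where $J_{[m]\setminus\{i\}}$ has full column rank. Denote its prediction, velocity and normal residual by $z_t^{(i)}$, $v_t^{(i)}$ and $q_t^{(i)}$. The frozen neuron contributes zero to (6). Hence **the path $(z_t^{(i)},q_t^{(i)})$ is independent of $w_0^i$**.

We discretize this path by loss levels. Let $M=\lceil\kappa n^3\rceil$. For $0\le k\le M$, let $e_{i,k}$ be the value of $q_t^{(i)}$ at the first time when $g(z_t^{(i)})=g(0)-kG_0/M$. If there is no such time, put $e_{i,k}=0$. Conditioning on the other neurons and using (8), we obtain
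$$S_{e_{i,k}}(w_0^i)\le\Gamma\|e_{i,k}\|_K\quad\text{for all }i,k,\tag{14}$$
except with probability at most $m(M+1)\exp(-\Lambda)$.

**Proposition 1.** Suppose that (14) also holds. Let $R\ge R_0/n$ be such that $\|q_{\mathcal I}(w)\|_K\le R$ whenever $|\mathcal I|=m-1$, $w\in\mathcal B_\rho$, $w-w_0$ is supported on $\mathcal I$, and $\mathcal R(w)\le g(0)$. If
$$\alpha\ge\frac{128\,\kappa\Gamma R}{\nu\lambda^2\rho\sqrt m},\tag{15}$$
then the flow (1) exists for all $t\ge0$ and satisfies
$$\|w_t-w_0\|_\infty\le\rho/48,\qquad h(q(w_t))\le\nu\alpha\lambda^2/512.$$

*Proof.* Put
$$\gamma=\frac{2\Gamma R}{\sqrt m},\qquad\eta=\frac{\gamma}{\nu\alpha\lambda^2}\le\frac\rho{64\kappa},$$
and write $q_t=q(w_t)$ and $v_t=v(w_t)$. Suppose either that $t=0$, or that all $m+1$ flows are regular for their own index sets on $[0,t]$. We show that all of them satisfy (13) strictly at time $t$.

*Step 1: the frozen neuron is nearly orthogonal to the residual.* Let $k$ be the last loss level that $z^{(i)}$ has reached by time $t$, and let $t'\le t$ be the time it first reached that level. The loss falls by at most $G_0/M$ between $t'$ and $t$. Apply Lemma 1 to the network without neuron $i$, and then Lemma 5 with $\mathcal I=\mathcal I'=[m]\setminus\{i\}$. This gives
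$$\|q_t^{(i)}-e_{i,k}\|\le22\mu\sqrt{G_0/(M\nu)}\le16R_0n^{-3/2}.$$
At $t=0$ the left side is zero. By (14), Lemma 2(a) and $\|X\|\le\sqrt n$,
$$S_{q_t^{(i)}}(w_0^i)\le\Gamma R+32AR_0/n\le\gamma\sqrt m.$$
Only the $i$-th block of $J(w_t^{(i)})^\top q_t^{(i)}$ can be nonzero. Consequently,
$$\|J(w_t^{(i)})^\top q_t^{(i)}\|\le\gamma,\qquad m^{-1/2}H_i(q_t^{(i)})\le b\gamma/2.\tag{16}$$
The same bounds hold at all earlier times.

*Step 2: the flows stay close.* Let $D_t=\|z_t-z_t^{(i)}\|$. By strong convexity,
$$\frac12\frac d{dt}D_t^2\le-\nu D_t^2+|\langle q_t,z_t-z_t^{(i)}\rangle|+|\langle q_t^{(i)},z_t-z_t^{(i)}\rangle|.$$
Apply (4) at $w_t$ and at $w_t^{(i)}$, and use (13) and (16). The right side is then at most $-\frac{3\nu}4D_t^2+\frac\gamma\lambda D_t$. Since $D_0=0$,
$$D_t\le\frac{4\gamma}{3\nu\lambda},\qquad\|w_t-w_t^{(i)}\|\le\frac{4\eta}3.$$
The $i$-th block of $w_t^{(i)}$ is $w_0^i$, and $i$ is arbitrary. Hence
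$$\|w_t-w_0\|_\infty\le4\eta/3\le\rho/48,\qquad\|w_t^{(i)}-w_0\|_\infty\le\rho/24.$$

*Step 3: velocities.* Lemma 5 with $\mathcal I=[m]$ and $\mathcal I'=[m]\setminus\{i\}$ gives
$$\|q_t-q_t^{(i)}\|\le16\kappa\gamma/\lambda,\qquad\|v_t-v_t^{(i)}\|\le16\mu\eta.\tag{17}$$
The $i$-th block of $v_t^{(i)}$ vanishes. Therefore $\|v_t\|_\infty\le16\mu\eta$ and $\|v_t^{(i)}\|_\infty\le32\mu\eta\le\mu\rho/2$.

*Step 4: curvature.* By (10), (16) and (17), every $i$ satisfies
$$m^{-1/2}H_i(q_t)\le b\gamma/2+16A\kappa s\gamma/\lambda.$$
This bounds $h(q_t)$. A second use of (10) and (17) gives
$$\max\{h(q_t),h(q_t^{(i)})\}\le\kappa\gamma\Big(\frac b2+\frac{32As}\lambda\Big)\le\frac{\kappa\gamma}\rho\Big(\frac1{16}+\frac1{50}\Big)\le\frac{\nu\alpha\lambda^2}{512}.$$

Thus (13) holds strictly at time $0$, and it holds strictly at the end of any interval on which it holds. The vector fields are $C^1$ near the compact set $\mathcal B_\rho$. By continuity, all the flows exist and remain regular for all time. ∎

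### 4.3 Convergence of the Gauss–Newton Dynamics

**Theorem 2 (Convergence at scales that do not grow with the width).** Let Assumption 2 hold. There are constants $C,C_2,C_3$ with the following property. Consider either of two cases.

(a) The loss is general, $\rho=(C_2\Lambda^{3/2}\chi)^{-1}$, and
$$\alpha\ge C\Lambda^{(\ell+5)/2}\chi^3\,\frac{\kappa R_0}{\nu\|X\|}.$$

(b) The loss is quadratic, $\rho=(C_3\Lambda^{(\ell+5)/2}\chi^2)^{-1}$, and
$$\alpha\ge C\Lambda^{3\ell/2+5}\chi^5\,\frac{N(y)}{\sqrt m}.$$

In each case there is an event of probability at least $1-\delta$ on which Assumption 1 implies the following. The GN flow exists for all time, stays in $\mathcal B_{\rho/48}$, and converges to the unique minimizer of $\mathcal R$ on $\mathcal B_\rho$. For all $t\ge0$,
$$V_t\le V_0\exp(-1.99\,\nu t),\qquad J(w_t)^\top J(w_t)\succeq\frac{\lambda_0^2}{16}I.$$

*Proof.* Take the event on which (9) and (14) hold and, in case (b),
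$$\max_iS_u(w_0^i)\le\Gamma N(y).\tag{18}$$
By Lemma 3 and (8), it fails with probability at most
$$(2n+m(M+2))\exp(-\Lambda)\le2\kappa n^4\exp(-\Lambda)\le\delta.$$
It suffices to check the hypotheses of Proposition 1, since Lemma 1 then applies with $\theta=1/512$. Note that $s/\lambda=4A\sqrt\Lambda\chi$.

(a) Take $\rho=\lambda/(bs)$. By (12), $\|q_{\mathcal I}\|_K\le4s\|q_{\mathcal I}\|\le4sR_0=:R$. Since $\|X\|^2\ge n/d>m$, we have $s\ge1$, and so $R\ge R_0/n$. Condition (15) becomes the stated bound on $\alpha$.

(b) Take $\rho=\lambda^2/(2^{11}\Gamma bs^2)$, and write $N=N(y)$. Let $\Delta=w-w_0$ be supported on $\mathcal I$, so that $Q_{\mathcal I}J(w)\Delta=0$. Since $y=Ku+s^2u$,
$$q_{\mathcal I}(w)=s^2u-s^2P_{\mathcal I}u+Q_{\mathcal I}\big(Ku-\alpha[f(w)-J(w)\Delta]\big).$$
We bound the three terms in the $K$-norm. The first has norm $s^2N$.

For the second, (18) and Lemma 2(a) give $\|J(w)^\top u\|\le\max_i\|\nabla\psi_u(w^i)\|\le2\Gamma N$. By (12),
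$$\|P_{\mathcal I}u\|_K\le4s(1/\lambda+1/s)\,2\Gamma N\le10\Gamma sN/\lambda.$$

For the third, (12) gives $\|Q_{\mathcal I}e\|_K\le16s\|e\|_-$. Diagonalizing $K$ shows $\|Ku\|_-\le sN$, and integrating (11) shows
$$\|f(w)-J(w)\Delta\|_-\le\tfrac12bs\rho\|\Delta\|.\tag{19}$$

Since $\|\Delta\|\le\rho\sqrt m$ and $s\ge8\lambda$, we may take
$$R=13\Gamma s^3N/\lambda+8\alpha bs^2\rho^2\sqrt m.$$
Lemma 2(c) and $\|K\|\le ms^2$ give
$$R\ge s^2\|u\|\ge\|y\|/(m+1)\ge R_0/n.$$
By the choice of $\rho$, the second term of $R$ contributes exactly $\alpha/2$ to the right side of (15). So (15) holds when $\alpha\sqrt m\ge3328\,\Gamma^2(s/\lambda)^3N/\rho$, which is the stated bound. ∎

**Remark 2 (Size of the improvement).** For $\tanh$, Cayci's constant is $L\asymp\sqrt{n/m}$, and $\mathrm{Lip}_f\ge\|J(0)\|=\|X\|$. The scale in (2) is therefore at least of order
$$\kappa^2\chi^3\,\frac{m\sqrt{n\,g(0)/\nu}}{\|X\|^2}.$$
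Up to powers of $\Lambda$, Theorem 2(a) lowers it by the factor $m\sqrt{\kappa n}/\|X\|\ge m$, whatever the value of $\lambda_0$.

The next result shows that $N(y)$ is the correct measure of the labels.

**Theorem 3 (Matching lower bound).** Let Assumption 2 hold. Consider the quadratic loss with any $y\neq0$ and any $\alpha>0$, and let $\rho$ be as in Theorem 2(b). On an event of probability at least $1-\delta-C/m-16/\Lambda$, Assumption 1 implies that every critical point $w\in\mathcal B_\rho$ of $\mathcal R$ satisfies
$$\|w-w_0\|\ge\frac{N(y)}{8\alpha}.$$
In particular, if $\alpha\sqrt m<N(y)/(8\rho)$, then $\mathcal B_\rho$ contains no critical point and the GN flow leaves it.

*Proof.* Write $N=N(y)$ and $K_0=J_0J_0^\top$. The quantity $\|J_0^\top u\|^2$ is the average of $m$ independent copies of $\|\nabla\psi_u(\xi)\|^2$. These have mean $N^2$, and second moment at most $CN^4$ by Lemma 2(c).

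Similarly, $K_0$ is the average of $m$ independent positive semidefinite matrices with mean $K$ and norm at most $A^2\|X\|^2$. Hence
$$\mathbb E\|(K_0-K)u\|^2\le A^2\|X\|^2N^2/m=s^2N^2/\Lambda.$$
By Chebyshev's inequality, with the stated probability we have (9), (18) and
$$\|J_0^\top u\|\ge N/2,\qquad\|(K_0-K)u\|\le sN/4.$$

Let $w\in\mathcal B_\rho$ be critical. Put $J=J(w)$ and
$$J^\sharp=J^\top(JJ^\top+s^2I)^{-1}=(J^\top J+s^2I)^{-1}J^\top.$$
Then $\|J^\sharp\|\le1/(2s)$ and $\|J^\sharp J\|\le1$. The first inequality of (12) and duality give $\|J^\sharp e\|\le6\|e\|_-/s$.

Criticality means $J^\top y=\alpha J^\top f(w)$. By (19),
$$\|J^\sharp y\|=\alpha\|J^\sharp f(w)\|\le\alpha(1+3b\rho)\|w-w_0\|\le2\alpha\|w-w_0\|.$$
On the other hand, $y=(K+s^2I)u$ gives
$$J^\sharp y=J^\top u+J^\sharp(K-K_0)u-J^\sharp(J-J_0)J_0^\top u-J^\sharp J(J-J_0)^\top u.$$
By (10) and (18), $\|(J-J_0)^\top u\|\le\Gamma b\rho N/2$. Using (11) and $\Gamma b\rho\le2^{-17}$, we find
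$$\|J^\sharp y\|\ge(1-6b\rho)\|J_0^\top u\|-\Gamma b\rho N-N/8\ge N/4.$$
This proves the first claim.

Points of $\mathcal B_\rho$ satisfy $\|w-w_0\|\le\rho\sqrt m$, so under the last hypothesis there is no critical point in $\mathcal B_\rho$. By compactness, $\|\dot z_t\|$ is then bounded away from zero while $w_t\in\mathcal B_\rho$. The loss is bounded below, so the flow must exit. ∎

For random inputs, both assumptions on the data can be verified.

**Corollary 1 (Spherical inputs).** Fix an integer $k_0$ and an activation as in Assumption 2. There is $C=C(\sigma,k_0)$ with the following property. Let the $x_j$ be independent and uniform on $\mathbb S^{d-1}$, with
$$Cp\log n\le n\le d^{k_0}.$$
Let the loss be independent of $w_0$, with $\kappa\le n$. In either case below, with probability $1-o(1)$ as $d\to\infty$, Assumption 1 holds with $\lambda_0^2\asymp n/p$, and the conclusion of Theorem 2 holds with $\rho\ge(\log n)^{-C}$.

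(a) The loss is general, and
$$\alpha\ge(\log n)^C\,\frac{\kappa R_0}{\nu}\sqrt{\frac dn}.$$
For the quadratic loss with $|y_j|\le1$, it suffices that $\alpha\ge\sqrt d\,(\log n)^C$.

(b) The loss is quadratic and $y_j=y^\star(x_j)+\varepsilon_j$. Here $y^\star$ lies in the RKHS $\mathcal H$ of the infinite-width tangent kernel, and given the inputs the noise is centered with covariance at most $\varsigma^2I$. The scale satisfies
$$\alpha\ge(\log n)^C\Big(\frac{\|y^\star\|_{\mathcal H}}{\sqrt m}+\varsigma\sqrt{\frac{pd}n}\Big).$$

The proof is in Appendix A. It shows that $\chi=O(1)$, so Theorems 2(b) and 3 match up to powers of $\log n$.

**Remark 3 (The standard scale).** By Corollary 1(b), $\alpha=1$ suffices once $m\ge\|y^\star\|_{\mathcal H}^2\,\mathrm{polylog}(n)$ and $n\ge\varsigma^2pd\,\mathrm{polylog}(n)$. The network does not have to represent $y^\star$ exactly.

**Remark 4 (Beyond the Euclidean ball).** Take spherical inputs, $m\to\infty$, and $\alpha$ at the threshold of Theorem 2(b). By Theorem 3, the limit of the flow lies at distance at least $\sqrt m/\mathrm{polylog}(n)$ from $w_0$. The ball in (2) has radius $O(d^{-1/2})$. It therefore lies inside $\mathcal B_\rho$ and contains no critical point. In this regime the flow converges although the interior assumption of the earlier theorem fails.

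## 5 Conclusions

The output scale needed by the underparameterized GN flow does not have to grow with the width. For the quadratic loss on spherical inputs, the threshold for convergence with every neuron near its initialization is $N(y)/\sqrt m$, up to logarithmic factors. The lower bound concerns that neighborhood and does not rule out convergence elsewhere. The powers of $\Lambda$ and $\chi$ are not optimized. Theorem 1 applies at any depth, but extending Theorem 2 to deep networks and to discrete time remains open.

## Appendix A. Omitted Proofs in Section 4

We use two standard tools.

**Hypercontractivity** (Janson, 1997, Chapter 5). Let $U_\tau$ be the Gaussian noise operator, which multiplies the Hermite component of degree $j$ by $\tau^j$. For $k\ge2$,
$$\|U_{1/\sqrt k}F\|_{L^k}\le\|F\|_{L^2}.$$
This also holds for Hilbert-valued $F$, because $\|U_\tau F\|\le U_\tau\|F\|$ pointwise. In particular, $\|F\|_{L^k}\le k^{j/2}\|F\|_{L^2}$ if $F$ has degree at most $j$.

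**Matrix Chernoff bound.** Let $Y=\sum_iY_i$, where the $Y_i$ are independent $k\times k$ matrices with $0\preceq Y_i\preceq\beta I$. Each of the inequalities
$$Y\preceq2\mathbb EY+\beta tI,\qquad Y\succeq\tfrac12\mathbb EY-\beta tI\tag{20}$$
fails with probability at most $k\exp(-t)$.

To obtain this form, iterate the inequality $\mathbb E\operatorname{tr}\exp(H+Z)\le\operatorname{tr}\exp(H+\log\mathbb E\exp Z)$ of Tropp (2012, Corollary 3.3). It gives $\mathbb E\operatorname{tr}\exp\sum_i(Z_i-\log\mathbb E\exp Z_i)\le k$. Take $Z_i=Y_i/\beta$ or $Z_i=-Y_i/\beta$. Then $\log\mathbb E\exp Z_i$ is at most $2\mathbb EY_i/\beta$ or $-\mathbb EY_i/(2\beta)$, respectively, and Markov's inequality gives (20).

### Proof of Lemma 2

(a) We have $\nabla^k\psi_e(\xi)=\sum_je_j\sigma^{(k)}(\langle\xi,x_j\rangle)x_j^{\otimes k}$. The Gram matrix of the tensors $x_j^{\otimes k}$ is $(XX^\top)^{\circ k}$, whose norm is at most $\|X\|^2$ by Schur's inequality. Hence
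$$\|\nabla^k\psi_e(\xi)\|_F\le A^kk!\,\|X\|\|e\|.\tag{21}$$
Summing a geometric series gives $S_e^2\le2A^2\|X\|^2\|e\|^2$. This remains true if $a$ is replaced by $a_0=1/(2A)$. The lower bound on $S_e^2$ is its first term.

If $\|\xi'-\xi\|\le1/b\le a/2$, the Taylor series converges by (21), and
$$\|\nabla^2\psi_e(\xi')\|\le\frac{S_e(\xi)}a\sum_{k\ge2}k(k-1)2^{2-k}=\frac{16}aS_e(\xi)=\frac b2S_e(\xi).$$

(b) Let $\pi_k$ be the squared $L^2$ norm of the degree-$k$ Hermite component of $\nabla\psi_e$. Then
$$\sum_k\pi_k=\|e\|_K^2,\qquad\mathbb E\|\nabla^{j+1}\psi_e\|_F^2=\sum_k(k)_j\pi_k,$$
where $(k)_j$ is the falling factorial. Therefore
$$\mathbb ES_e^2=\sum_k\pi_k\,\omega_k(a),\qquad\omega_k(a)=\sum_{j\ge0}\frac{a^{2j}(k)_j}{(j+1)!^2}.$$
If $k\le a^{-2}$, then $\omega_k(a)\le\sum_j(j+1)!^{-2}\le2$.

If $k>a^{-2}=25A^2\Lambda^2$, let $t_j$ be the $j$-th term of $\omega_k(a_0)$. For $j<\Lambda$,
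$$\frac{t_{j+1}}{t_j}=\frac{k-j}{4A^2(j+2)^2}\ge\frac{25\Lambda^2-\Lambda}{4(\Lambda+1)^2}\ge4.$$
Since $a\le a_0/2$, it follows that
$$\omega_k(a)\le\sum_j4^{-j}t_j\le(\Lambda+1)4^{-\Lambda}\omega_k(a_0)\le\omega_k(a_0)/n.$$
Finally, $\sum_k\pi_k\omega_k(a_0)\le2A^2\|X\|^2\|e\|^2$ by the proof of (a).

(c) Let $\beta_k$ be the normalized Hermite coefficients of $\sigma'$. Then $K=\sum_k\beta_k^2(XX^\top)^{\circ(k+1)}$. Choose $k\ge\ell$ with $\beta_k\ne0$. Assumption 2 and Gershgorin's theorem give $K\succeq\frac12\beta_k^2I$. This proves $\|e\|\le C\|e\|_K$. With (b) and $\|X\|^2\le n$, it also gives $\mathbb ES_e^2\le C\|e\|_K^2$.

Now fix an even $k\le\Lambda$. Write $S_e=\|\Psi\|$, where
$$\Psi=\sum_je_j\Phi_j(Z_j),\qquad Z_j=\langle\xi,x_j\rangle,\qquad\Phi_j(z)=\Big(\frac{a^{l-1}}{l!}\sigma^{(l)}(z)\,x_j^{\otimes l}\Big)_{l\ge1}.$$
The $\Phi_j$ take values in a Hilbert space and satisfy $\|\Phi_j(z)\|\le2A$. Split each $\Phi_j$ into its Hermite parts $\Phi_j^<$ and $\Phi_j^\ge$, of degrees below $\ell$ and at least $\ell$. Because $\|x_j\|=1$, this induces the corresponding Hermite splitting $\Psi=\Psi^<+\Psi^\ge$. Hypercontractivity gives
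$$\|\Psi^<\|_{L^k}\le Ck^{(\ell-1)/2}\|e\|_K,\qquad\|\Phi_j^\ge\|_{L^k}\le4Ak^{(\ell-1)/2}=:B.$$

It remains to bound
$$\mathbb E\|\Psi^\ge\|^k=\sum_{j_1,\dots,j_k}e_{j_1}\cdots e_{j_k}\,\mathbb E\prod_{l=1}^{k/2}\big\langle\Phi^\ge_{j_{2l-1}}(Z_{j_{2l-1}}),\Phi^\ge_{j_{2l}}(Z_{j_{2l}})\big\rangle.$$
Fix a tuple, and let $G$ be the covariance matrix of its distinct variables $Z_j$. By Assumption 2, $\|G-I\|\le\tau:=\Lambda^{-1}n^{-1/\ell}$. These variables can therefore be represented as
$$Z_j=\sqrt\tau Z_j'+\sqrt{1-\tau}Z_j'',$$
where $Z'$ is Gaussian with correlation matrix $I+(G-I)/\tau$, and $Z''$ is an independent standard Gaussian vector.

For each index $j$ that occurs exactly once, integrate out $Z_j''$. By multilinearity, this replaces its factor with $(U_{\sqrt\tau}\Phi_j^\ge)(Z_j')$, and
$$\|U_{\sqrt\tau}\Phi_j^\ge\|_{L^k}\le\|U_{\sqrt{k\tau}}\Phi_j^\ge\|_{L^2}\le2A(k\tau)^{\ell/2}\le B/\sqrt n.$$
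If $k_1$ indices occur exactly once, Hölder's inequality bounds the expectation in absolute value by $B^kn^{-k_1/2}$.

Group the tuples by the partition of $[k]$ that they induce. A block of size one contributes at most $n^{-1/2}\sum_j|e_j|\le\|e\|$. A block of size $l\ge2$ contributes at most $\sum_j|e_j|^l\le\|e\|^l$. There are at most $k^k$ partitions, so
$$\|\Psi^\ge\|_{L^k}\le kB\|e\|\le Ck^{(\ell+1)/2}\|e\|_K.$$
Taking $C_1$ large enough completes the proof. ∎

### Proof of Lemma 3

The matrix $J_0J_0^\top$ is a sum of $m$ independent positive semidefinite terms of norm at most $s^2/\Lambda$. By (20) with $t=\Lambda$, we have $K\preceq2J_0J_0^\top+2s^2I$. This implies the first inequality of (9).

Each $S_e(w_0^i)^2/m$ is a positive semidefinite quadratic form in $e$, of norm at most $2s^2/\Lambda$. By (20) and Lemma 2(b),
$$\frac1m\sum_iS_e(w_0^i)^2\le4\|e\|_K^2+\Big(\frac{4A^2\|X\|^2}n+2s^2\Big)\|e\|^2\le4s^2\|e\|_+^2.$$
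Each application of (20) fails with probability at most $n\exp(-\Lambda)$. ∎

### Proof of Corollary 1

Constants here depend on $\sigma$ and $k_0$. Take $\delta=1/n$ and $\ell=4k_0$, so that $\Lambda=O(\log d)$. With probability $1-o(1)$, all distinct inputs satisfy $|\langle x_j,x_{j'}\rangle|\le d^{-1/3}$, which gives Assumption 2 for large $d$. By (20), we also have $n/d\le\|X\|^2\le3n/d$ with probability $1-o(1)$.

*The population Gram matrix.* Write $w_0^i=\sqrt d\,\varrho_i\theta_i$ with $\|\theta_i\|=1$. With probability $1-o(1)$, we have $|\varrho_i-1|\le d^{-1/4}$ and $|\langle\theta_i,\theta_{i'}\rangle|\le d^{-1/4}$ for all $i\ne i'$. Fix such a $w_0$. Let $\Sigma$ be the second moment matrix of $(\sigma'(\langle w_0^i,x\rangle)x)_{i\le m}$ for uniform $x$. We claim that $\Sigma\succeq(c/d)I$ for some $c>0$.

Let $\zeta=\sqrt d\langle\theta,x\rangle$ for a unit vector $\theta$, and let $p_k$ be the orthonormal polynomials of its law. The moments of $\zeta$ converge to those of $Z\sim\mathcal N(0,1)$. Hence the coefficients of $p_k$ converge to those of the normalized Hermite polynomial $\mathrm{he}_k$.

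For $\xi=\sqrt d\varrho\theta$, the degree-$k$ spherical harmonic component of $\sigma(\langle\xi,\cdot\rangle)$ is $a_k(\varrho)p_k(\zeta)$, where $a_k(\varrho)=\mathbb E\sigma(\varrho\zeta)p_k(\zeta)$. By the addition formula, the inner product of the components at $\xi$ and $\xi'$ is
$$a_k(\varrho)a_k(\varrho')\Theta_k(\langle\theta,\theta'\rangle),\qquad\Theta_k(t)=\frac{p_k(\sqrt d\,t)}{p_k(\sqrt d)}.\tag{22}$$
Projection onto degree $k$ decreases $L^2$ norms and commutes with differentiation in $\xi$. Thus $\Sigma\succeq\Sigma_k$, where the $(i,i')$ block of $\Sigma_k$ is $\nabla_\xi\nabla_{\xi'}^\top$ of (22), evaluated at $(w_0^i,w_0^{i'})$.

For fixed $k\ge2$, convergence of the coefficients gives $\Theta_k'(1)\to k$ and
$$|\Theta_k^{(j)}(t)|\le C_k(|t|+d^{-1/2})^{k-j}\qquad(j=0,1,2).$$
The off-diagonal blocks of $\Sigma_k$ therefore have norm $O(d^{-1-(k-2)/4})$. If $k>4k_0+2$, their total contribution in operator norm is $o(1/d)$. The diagonal blocks are
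$$\frac1d\Big[a_k'(\varrho_i)^2\theta_i\theta_i^\top+\frac{a_k(\varrho_i)^2\Theta_k'(1)}{\varrho_i^2}(I-\theta_i\theta_i^\top)\Big].$$

Uniformly in $i$, we have $a_k(\varrho_i)\to\mathbb E\sigma(Z)\mathrm{he}_k(Z)$ and $a_k'(\varrho_i)\to\mathbb EZ\sigma'(Z)\mathrm{he}_k(Z)$. Neither $\sigma(z)$ nor $z\sigma'(z)$ is a polynomial. So we can choose $k,k'>4k_0+2$ such that the first limit is nonzero at $k$ and the second is nonzero at $k'$. For large $d$, this gives $\Sigma\succeq\frac12(\Sigma_k+\Sigma_{k'})\succeq(c/d)I$.

*The empirical Gram matrix.* Given $w_0$, the matrix $J_0^\top J_0$ is a sum of $n$ independent positive semidefinite terms of norm at most $A^2$. Its mean is $n\Sigma/m$, up to conjugation by signs. By (20), with probability at least $1-1/n$,
$$J_0^\top J_0\succeq\Big(\frac{cn}{2p}-2A^2\log n\Big)I\succeq\frac{cn}{4p}I.$$
So Assumption 1 holds with $\lambda_0^2=cn/(16p)$, and $\chi=O(1)$. Part (a) now follows from Theorem 2(a), applied conditionally on the data.

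*The labels.* The map $N$ is a norm. The vector $\bar y=(y^\star(x_j))_j$ satisfies
$$N(\bar y)^2\le\bar y^\top K^{-1}\bar y\le\|y^\star\|_{\mathcal H}^2.$$
Since $\operatorname{tr}K\le A^2n$ and $s^2\ge A^2\Lambda n/p$,
$$\mathbb E[N(\varepsilon)^2\mid X]\le\frac{\varsigma^2\operatorname{tr}K}{s^4}\le\frac{\varsigma^2p^2}{\Lambda^2n}.$$
Hence $N(y)\le\|y^\star\|_{\mathcal H}+\varsigma p/\sqrt n$ with probability $1-o(1)$. Part (b) follows from Theorem 2(b). ∎
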